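\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assume}{Assumption}
\newcommand{\safeopt}{\textsc{SafeOpt}\xspace}
\newcommand{\colsafe}{\textsc{CoLSafe}\xspace}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ig}{\mathcal{I}_{\mathrm g}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\fakepar}[1]{\medskip\noindent\textbf{#1.}}

\title{A short safety proof for a computationally lightweight\\ safe learning algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \colsafe algorithm of Baumann, Kowalczyk, Tiels, and Wachel certifies control policies as safe through confidence intervals for the Nadaraya-Watson estimator. Its existing safety proofs pass through a self-normalized inequality obtained from a Gaussian mixture of supermartingales. We give a direct proof from Ville's inequality, one quadratic inequality, and a geometric series. For $q$ constraints, a finite parameter set $\A$, and confidence parameter $\delta$, the unchanged algorithm is safe at all iterations with probability at least $1-q|\A|\delta^{3/2}$. This yields any prescribed safety level, and it yields the originally stated level $1-\delta$ if $q|\A|\sqrt\delta\le1$. Some such condition is unavoidable: we show that the original statement, read literally, is false for every $\delta$. We also determine, up to a factor of order $\log(1/\delta)$, the largest problem size for which it is true.
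\end{abstract}

\section{Introduction}

When a control policy is learned on hardware, every experiment should respect the safety constraints. \safeopt~\cite{sui,berkenkamp} achieves this by trying only parameters that are certified by lower confidence bounds on the constraints. Baumann, Kowalczyk, Tiels, and Wachel~\cite{colsafe} replaced its Gaussian process model with the cheaper Nadaraya-Watson estimator. Their main theorem~\cite[Thm.~1]{colsafe} asserts that the parameters $a_n$ chosen by the resulting algorithm, \colsafe, satisfy
\begin{equation}\label{eq:claim}
\Prob\bigl[g_i(a_n)\ge0\text{ for all constraints }g_i\bigr]\ge1-\delta\qquad\text{for every }n.
\end{equation}

This paper gives a short proof that \colsafe is safe. The statement needs one correction. In~\cite{colsafe}, the symbol $\delta$ denotes both the failure probability in~\eqref{eq:claim} and the parameter of each individual confidence interval. If the two are identified, \eqref{eq:claim} is false on large parameter sets, so it cannot be proved in that form. We prove it for every problem instance once the interval parameter is calibrated, and without calibration when $\delta$ is small relative to the problem size. In both cases, the guarantee holds for all iterations simultaneously, and we add no assumption on the functions, the kernel, or the noise.

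\fakepar{Contributions} We
\begin{itemize}
\item prove safety without a mixture or a general self-normalized inequality, and with a smaller failure probability (Lemma~\ref{lem:bound} and Theorem~\ref{thm:safety}, which form the entire proof);
\item give a counterexample to the literal reading of~\eqref{eq:claim} (Proposition~\ref{prop:counter});
\item show that the same proof, with other constants, reaches the size of this counterexample up to a logarithmic factor (Proposition~\ref{prop:sharp}).
\end{itemize}

\fakepar{Related work}
The proof in~\cite{colsafe} adapts the method of mixtures from~\cite{abbasi}; see also~\cite{wachel}. It randomizes an exponential supermartingale with an auxiliary Gaussian variable and evaluates the resulting integral. This gives a bound in terms of the squared kernel weights, which is then converted, in two cases, to the radius used by the algorithm. The bound is derived for one iteration, one parameter, and one function at a time, whereas the concluding appeal to~\cite[Lem.~11]{berkenkamp} needs it for all of them at once. The journal version~\cite{journal} adds a stopping-time argument, using supermartingale convergence and Fatou's lemma, and replaces $\delta$ by $\delta/D$ in the radius, where $D\ge|\A|$. Murali, Deka, and Baumann~\cite{murali} build on that analysis for Markov decision processes, with a union bound over both states and functions. Calibration by a union bound is therefore not new, although we know of no earlier proof that it is necessary for the safety of \colsafe.

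Our proof shares with these works the exponential supermartingale, the split into bias and noise (cf.~\cite{dean}), and the Lipschitz argument of~\cite{sui,berkenkamp}. It omits the auxiliary variable, the integral, the convergence theorem, and the conversion between radii. In their place, we use one fixed exponential on each of a sequence of geometric ranges. This classical device is known as peeling or stitching~\cite{darling,garivier,howard}, and Garivier~\cite{garivier} presents it explicitly as an alternative to mixtures. Our observation is that the radius of \colsafe has enough slack for a very coarse peeling, which takes a few lines and improves the error probability per lower bound from $\delta$ to $\delta^{3/2}$.

\section{Problem setting}

Let $\A\subset\R^d$ be a finite set of policy parameters, as in~\cite[Thm.~1]{colsafe}. The reward $f:\A\to\R$ and the constraints $g_i:\A\to\R$, $i\in\Ig=\{1,\dots,q\}$, are unknown. We call $a$ \emph{safe} if $g_i(a)\ge0$ for all $i\in\Ig$. Write $h(a,0)=f(a)$, $h(a,i)=g_i(a)$, and $\mathcal I=\{0\}\cup\Ig$. The underlying dynamical system enters only through these functions.

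\begin{assume}\label{ass:seed}
The algorithm is given a nonempty set $S_0\subset\A$ of safe parameters.
\end{assume}

Let $(\F_t)$ be a filtration such that the $t$th parameter $a_t$ is $\F_{t-1}$-measurable and the $t$th measurements are $\F_t$-measurable.

\begin{assume}\label{ass:noise}
Experiment $t$ returns $\hat h_t(i)=h(a_t,i)+\omega_{t,i}$ for each $i\in\mathcal I$, where, for a known $\sigma>0$ and all $\gamma\in\R$,
\[
\E[\exp(\gamma\omega_{t,i})\mid\F_{t-1}]\le\exp(\gamma^2\sigma^2/2).
\]
\end{assume}

This includes the i.i.d.\ $\sigma$-sub-Gaussian noise of~\cite{colsafe}.

\begin{assume}\label{ass:lip}
For a known $L<\infty$, each $h(\cdot,i)$ is $L$-Lipschitz.
\end{assume}

\section{Safe learning algorithm}

We first bound the probability that a lower confidence bound ever exceeds the true value. We then recall the algorithm and deduce its safety.

\subsection{Nadaraya-Watson estimator}

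\begin{assume}\label{ass:kernel}
The kernel $K$ takes values in $[0,c_K]$, with $0<c_K<\infty$, and $K(v)=0$ for $|v|>1$.
\end{assume}

Positive definiteness, also assumed in~\cite{colsafe}, is not needed. For a bandwidth $\lambda>0$, put $K_\lambda(a,a')=K(\|a-a'\|/\lambda)/c_K$ and
\[
\kappa_n(a)=\sum_{t=1}^nK_\lambda(a,a_t),\qquad
\mu_n(a,i)=\frac1{\kappa_n(a)}\sum_{t=1}^nK_\lambda(a,a_t)\hat h_t(i).
\]
For $\delta\in(0,1)$, the radius of~\cite{colsafe}, with its two cases written as one, is
\begin{equation}\label{eq:beta}
\beta_n(a)=L\lambda+\frac{2\sigma\sqrt{k_n\Lambda(k_n)}}{\kappa_n(a)},\qquad
k_n=\max\{1,\kappa_n(a)\},\qquad \Lambda(k)=\log\frac{\sqrt{1+k}}{\delta}.
\end{equation}
If $\kappa_n(a)=0$, the radius is infinite, as made explicit in~\cite{journal}, and we set $\mu_n\pm\beta_n=\pm\infty$.

We use Ville's inequality~\cite{ville}: \emph{a nonnegative supermartingale $(W_n)$ with $W_0=1$ ever reaches a level $c>0$ with probability at most $1/c$.} Indeed, if $\tau$ is the first $n$ with $W_n\ge c$, then $c\,\Prob[\tau\le n]\le\E[W_{\min\{\tau,n\}}]\le1$ for every $n$.

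\begin{lem}\label{lem:bound}
Under Assumptions~\ref{ass:noise}--\ref{ass:kernel}, for each $a\in\A$ and $i\in\Ig$,
\[
\Prob\bigl[\mu_n(a,i)-\beta_n(a)>g_i(a)\text{ for some }n\bigr]\le\delta^{3/2}.
\]
\end{lem}

\begin{proof}
Write $v_t=K_\lambda(a,a_t)\in[0,1]$, $\kappa_n=\kappa_n(a)$, and $Z_n=\sigma^{-1}\sum_{t\le n}v_t\omega_{t,i}$. Only samples within distance $\lambda$ of $a$ have positive weight, so $\mu_n(a,i)-g_i(a)\le L\lambda+\sigma Z_n/\kappa_n$ whenever $\kappa_n>0$. The event in the lemma thus implies that, for some $n$,
\begin{equation}\label{eq:cross}
Z_n>2\sqrt{k_n\Lambda(k_n)}.
\end{equation}
For $j=0,1,\dots$, define the constants $\Lambda_j=\Lambda(9^j)$ and $\eta_j=3^{-j}\sqrt{\Lambda_j}$. Since $v_t$ is $\F_{t-1}$-measurable and $v_t^2\le v_t$, Assumption~\ref{ass:noise} shows that
\[
W_n^{j}=\exp\bigl(\eta_jZ_n-\tfrac12\eta_j^2\kappa_n\bigr)
\]
is a supermartingale starting at $1$. If~\eqref{eq:cross} holds, take the $j$ for which $x=3^{-j}\sqrt{k_n}$ lies in $[1,3)$. As $\Lambda(k_n)\ge\Lambda_j$ and $\kappa_n\le k_n$,
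\begin{equation}\label{eq:quad}
\log W_n^j\ge\bigl(2x-\tfrac12x^2\bigr)\Lambda_j=\bigl(2-\tfrac12(x-2)^2\bigr)\Lambda_j\ge\tfrac32\Lambda_j.
\end{equation}
By Ville's inequality and $9^{3/4}>5$, the probability that $\log W_n^j\ge\frac32\Lambda_j$ for some $j$ and $n$ is at most
\[
\sum_{j\ge0}e^{-3\Lambda_j/2}=\delta^{3/2}\sum_{j\ge0}(1+9^j)^{-3/4}
\le\delta^{3/2}\Bigl(\frac34+\sum_{j\ge1}5^{-j}\Bigr)=\delta^{3/2}.\qedhere
\]
\end{proof}

\subsection{The algorithm}

\colsafe starts from the interval $[0,\infty)$ on $S_0$ and from $\R$ elsewhere, and intersects these with the successive confidence intervals. In terms of endpoints, $u_0=\infty$, $l_0(a,i)=0$ for $a\in S_0$, $l_0(a,i)=-\infty$ otherwise, and
\begin{align*}
l_n(a,i)&=\max\{l_{n-1}(a,i),\ \mu_{n-1}(a,i)-\beta_{n-1}(a)\},\\
u_n(a,i)&=\min\{u_{n-1}(a,i),\ \mu_{n-1}(a,i)+\beta_{n-1}(a)\}.
\end{align*}
At iteration $n\ge1$, it forms the certified set, the potential maximizers, and the potential expanders,
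\begin{align}
S_n&=\bigcap_{i\in\Ig}\ \bigcup_{a\in S_{n-1}}\{a'\in\A: l_n(a,i)\ge L\|a-a'\|\},\label{eq:safeset}\\
M_n&=\{a\in S_n: u_n(a,0)\ge l_n(a',0)\text{ for all }a'\in S_n\},\notag\\
G_n&=\{a\in S_n: u_n(a,i)\ge L\|a-a'\|\text{ for some }a'\in\A\setminus S_n,\ i\in\Ig\}.\notag
\end{align}
It then samples an $a_n\in M_n\cup G_n$ of largest width $\max_{i\in\mathcal I}(u_n(a,i)-l_n(a,i))$. Note that $S_0\subseteq S_n$ for all $n$. The case of an empty intersection of intervals is left unspecified in~\cite{colsafe}. In that case, we keep the formulas above and allow any $a_n\in S_n$.

\begin{theo}\label{thm:safety}
Under Assumptions~\ref{ass:seed}--\ref{ass:kernel}, run \colsafe with any $\delta\in(0,1)$. With probability at least $1-q|\A|\delta^{3/2}$, every element of every $S_n$ is safe, and hence $g_i(a_n)\ge0$ for all $n$ and all $i\in\Ig$. In particular:
\begin{enumerate}
\item[(a)] for any $\varepsilon\in(0,1)$, choosing $\delta\le(\varepsilon/(q|\A|))^{2/3}$ makes the whole run safe with probability at least $1-\varepsilon$;
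\item[(b)] if $q|\A|\sqrt\delta\le1$, the whole run is safe with probability at least $1-\delta$, so~\eqref{eq:claim} holds as originally stated.
\end{enumerate}
\end{theo}

\begin{proof}
By Assumption~\ref{ass:seed}, $l_0(a,i)\le g_i(a)$. By Lemma~\ref{lem:bound} and a union bound, with probability at least $1-q|\A|\delta^{3/2}$, we therefore have $l_n(a,i)\le g_i(a)$ for all $n$, $a\in\A$, and $i\in\Ig$. On this event, for $n\ge1$, $a'\in S_n$, and $i\in\Ig$, the point $a$ supplied by~\eqref{eq:safeset} gives
\[
g_i(a')\ge g_i(a)-L\|a-a'\|\ge l_n(a,i)-L\|a-a'\|\ge0.\qedhere
\]
\end{proof}

\section{Dependence on the problem size}

The safety proof is now complete. This section shows that the dependence on $|\A|$ is a property of the algorithm and cannot be removed by a better proof. The example satisfies all assumptions of~\cite{colsafe}, including i.i.d.\ noise and a positive definite kernel.

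\begin{prop}\label{prop:counter}
For all $\delta,\theta\in(0,1)$, there is an instance with $d=q=1$ such that, for any tie-breaking rule, \colsafe with radius~\eqref{eq:beta} has $\Prob[g_1(a_n)<0]>\theta$ at some deterministic iteration $n$. For $\theta=\delta\le1/4$, there is such an instance with $|\A|=O\bigl(\delta^{-1}\sqrt{\log(1/\delta)}\bigr)$.
\end{prop}

\begin{proof}
Put $b=2\sqrt{\Lambda(1)}>1$, $L=1/(4b)$, and $\sigma=1$. Let $\A$ consist of $N$ points in $[0,1]$, which form $S_0$, and $N'$ points in $[2,3]$. Take $f=0$ and $g_1(a)=-L\max\{a-1,0\}$, so the latter $N'$ points are unsafe. Use the triangular kernel $K(v)=\max\{1-|v|,0\}$, with $c_K=1$ and with $\lambda\le1$ smaller than all distances between distinct points of $\A$. Each measurement then affects only its own point, and a point sampled once has radius $b+L\lambda\in(1,b+L]$.

Let $\xi$ be standard normal with density $\varphi$, let $R=b+4L$, and let $p=\Prob[\xi>R]$. The noise variables are independent copies of $\E[\xi\mid\mathbf 1_{\{\xi>R\}}]$, which is $1$-sub-Gaussian by Jensen's inequality. It takes a \emph{high} value, larger than $R$, with probability $p$, and otherwise the value $-\varphi(R)/(1-p)\in(-1,0)$.

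As long as no point has been sampled twice, all intervals are nonempty, since the noise exceeds $-1$ and the radius exceeds $1$. Sampled points have finite width, while unsampled points of $S_n$ have infinite width and lie in $M_n$. Hence the first repetition cannot occur while $S_n$ contains an unsampled point.

With probability $1-(1-p)^N$, some $\omega_{t,1}$ with $t\le N$ is high. On this event, let $\tau$ be the first such $t$. For $n\le\tau$, we have $l_n(\cdot,1)=0$ on $S_0$ and thus $S_n=S_0$, so $a_1,\dots,a_\tau$ are distinct points of $S_0$. Next,
\[
l_{\tau+1}(a_\tau,1)>R-(b+L)=3L.
\]
Since $\A\subset[0,3]$, it follows that $S_n=\A$ for all $n>\tau$. The first $N+N'$ samples therefore enumerate $\A$, and $N'$ of them are unsafe. Taking expectations, some $n\le N+N'$ satisfies
\[
\Prob[g_1(a_n)<0]\ge\frac{N'}{N+N'}\bigl(1-(1-p)^N\bigr).
\]
For $N'=N^2$, the right-hand side tends to $1$ as $N\to\infty$, which proves the first claim.

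For $\delta\le1/4$, take $N'=N=\lceil4\delta/p\rceil$. The right-hand side is then at least $(1-e^{-4\delta})/2>\delta$. Finally, $R=b+1/b$ and $e^{-b^2/2}=\delta^2/2$ give
\[
p\ge\frac{\varphi(b+2/b)}{b}\ge\frac{e^{-4}\delta^2}{2\sqrt{2\pi}\,b},
\]
so $|\A|=2N=O(b/\delta)$.
\end{proof}

Narrower ranges in Lemma~\ref{lem:bound} nearly match this example. Their width is tuned as in~\cite[Thm.~2]{garivier}.

\begin{prop}\label{prop:sharp}
For $\delta\le1/e$, the failure probability in Theorem~\ref{thm:safety} is also at most
\[
\tfrac52\min\bigl\{q|\A|,\ \tfrac14|\A|^2\bigr\}\,\delta^2\sqrt{\log(1/\delta)}.
\]
\end{prop}

\begin{proof}
Let $s=(\log(1/\delta))^{-1/2}\le1$ and $\rho=(2+s)/(2-s)$. In the proof of Lemma~\ref{lem:bound}, use $\Lambda_j=\Lambda(\rho^{2j})$ and $\eta_j=(2-s)\rho^{-j}\sqrt{\Lambda_j}$, and take the $j\ge0$ for which $x=(2-s)\rho^{-j}\sqrt{k_n}$ lies in $[2-s,2+s)$. Then~\eqref{eq:quad} holds with $2-s^2/2$ in place of $3/2$. As $e^{-\Lambda_j}\le\delta\rho^{-j}$, the bound for each pair $(a,i)$ becomes
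\[
\sum_{j\ge0}e^{-(2-s^2/2)\Lambda_j}\le\delta^{2-s^2/2}\sum_{j\ge0}\rho^{-j}
=\sqrt e\,\delta^2\,\frac{2+s}{2s}\le\frac{5\delta^2}{2s}.
\]
It remains to count the pairs that matter. For each unsafe $a'$, fix a violated constraint $i(a')$. If $S_n$ is the first certified set containing an unsafe point $a'$, then~\eqref{eq:safeset} gives a safe $a\in S_{n-1}$ with
\[
l_n(a,i(a'))\ge L\|a-a'\|>g_{i(a')}(a).
\]
The union bound can thus be restricted to the pairs $(a,i(a'))$ with $a$ safe and $a'$ unsafe. These form a deterministic set of at most $\min\{q|\A|,|\A|^2/4\}$ elements.
\end{proof}

Consequently, for $\delta\le1/4$, the literal statement~\eqref{eq:claim} holds on every instance with
\[
q|\A|\le\frac{2}{5\delta\sqrt{\log(1/\delta)}},
\]
and it fails on an instance that is larger by a factor $O(\log(1/\delta))$.

Our bounds also apply to the scalar radius of~\cite{journal}, which is~\eqref{eq:beta} with $\delta=\varepsilon/D$ and $D\ge|\A|$. Theorem~\ref{thm:safety} gives the level $1-\varepsilon$ whenever $q^2\varepsilon\le D$, and so always for a single constraint. For $\varepsilon/D\le1/e$, Proposition~\ref{prop:sharp} gives this level for any number of constraints if $\varepsilon\sqrt{\log(D/\varepsilon)}\le8/5$. That covers, for example, all $\varepsilon\le0.1$ and $D\le10^{100}$.

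\section{Conclusions}

The safety of \colsafe follows from Ville's inequality applied to a fixed sequence of exponentials. The argument covers all iterations at once and any rule that samples from the certified set. The interval parameter must in general depend on the size of the parameter set, and Theorem~\ref{thm:safety} gives a valid choice for every instance and every safety level. We have treated the scalar constraints of~\cite{colsafe}. The vector-valued constraints and the optimality guarantee added in~\cite{journal} are not addressed here.

\end{document}
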